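\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{H\!\!}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bh}{\overline{h}}
\newcommand{\bH}{\overline{H}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Necessity of the Gradient Bias Condition for Consensus Algorithms with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-time guarantees for decentralized stochastic approximation (DSA) with a non-gradient mean field rest on a gradient bias condition: the field is comparable to the gradient of a smooth potential and makes a uniformly acute angle with it. We prove that this condition is also necessary for dimension-free control of the limiting error. Every Lipschitz dissipative field falls into one of two cases, according to its relative circulation $\alpha\in[0,1]$ around closed curves. If $\alpha<1$, a smooth potential exists, and DSA converges at the rate ${\cal O}(1/\sqrt T)$ on every connected network and under every uniformly ergodic noise. If $\alpha=1$, the error on direct sums of copies of the field can stay above a fixed multiple of the heterogeneity or noise level, however small the step size. This occurs without noise on every network of two or more agents, and also for one agent driven by a four-state Markov chain. We characterize centralized stochastic approximation with martingale noise as well, and show that it needs a strictly weaker condition.
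\end{abstract}

\section{Introduction}
Many learning algorithms follow a mean field $\bh$ which is not a gradient, temporal difference learning being a standard example. Their analysis starts from a potential $V$ that decreases along the field \cite{karimi,dfmw}. For consensus algorithms with Markov samples, Wai \cite{wai} assumed a lower bounded $V$ with Lipschitz gradient and constants $c_0,d_0>0$ such that
\begin{equation}\label{eq:bias}
\ip{\bh(\theta)}{\nabla V(\theta)}\ge c_0\|\bh(\theta)\|^2,\qquad \|\nabla V(\theta)\|^2\le d_0\|\bh(\theta)\|^2\qquad\forall~\theta .
\end{equation}
Under this \emph{gradient bias condition}, decentralized stochastic approximation (DSA) attains the rate of centralized stochastic approximation (SA), with constants that do not depend on the dimension.

The potential in \eqref{eq:bias} is not used by the algorithm, and the centralized analysis with i.i.d.\ samples needs only the first inequality. One may therefore suspect that \eqref{eq:bias} is an artifact of the proof, and that consensus and Markov sampling are harmless whenever centralized SA works. This paper determines the mean fields for which they are harmless. Our results are as follows.
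\begin{itemize}[leftmargin=4mm]
\item We prove a converse theorem. If small step sizes make the limiting error of DSA small relative to the heterogeneity, at any rate but uniformly in the dimension, then \eqref{eq:bias} holds with a smooth $V$. The same conclusion follows for a single agent with Markov samples.
\item We give a test for \eqref{eq:bias} that involves no potential: the relative circulation $\alpha$ of the field must be less than one. The quantity $1/(1-\alpha^2)$ determines the worst-case error caused by decentralization for \emph{each} field, up to constants that do not depend on the field.
\item We show that the first inequality in \eqref{eq:bias}, with one-sided smoothness, characterizes centralized SA with martingale noise. A planar field separates the two conditions.
\end{itemize}

The closest work is \cite{wai}, which proves sufficiency. Sufficient conditions are also known for gradient fields on networks \cite{lian,koloskova,versini,takezawa}, for other Markovian schemes \cite{zeng,beznosikov}, and within general Lyapunov frameworks \cite{chenmaguluri}. That Markov noise produces a bias of the order of the step size is known, e.g., \cite{huo}. On the converse side, \cite{vidyasagar} constructs a potential from exponential stability, \cite{barta} represents a flow with a given strict Lyapunov function as a gradient flow, and the ODE method \cite{benaim} describes limit sets without rates. We know of no earlier result that derives \eqref{eq:bias} from the behavior of the algorithm. Our argument is related to the necessity of small-gain conditions in robust control \cite{shamma}. The difficulty here is that the destabilizing input must be generated by the algorithm itself, from updates that are time invariant, Lipschitz and uniformly close to the mean field. The use of direct sums to extract an inequality from a dimension-free statement follows \cite{gozlan}.

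\section{Decentralized SA Scheme}
All norms are Euclidean. A group of $n$ agents starts from a common point $\theta^{(0)}$ and runs
\begin{equation}\label{eq:dsa}
\theta_i^{(t+1)}=\sum_{j=1}^nA_{ij}\theta_j^{(t)}-\gamma H_i(\theta_i^{(t)};X^{t+1}),\qquad i=1,\dots,n,
\end{equation}
where $\gamma>0$ is the step size and $\{X^t\}$ is a Markov chain with kernel $\PP$ and a given initial state. We make the following assumptions on the network and the chain.
\begin{Assumption}\label{H:graph}
The matrix $A\in\RR_+^{n\times n}$ is doubly stochastic and $\|A-\frac1n{\bf 1}{\bf 1}^\top\|_2\le1-\rho$ for some $\rho\in(0,1]$.
\end{Assumption}
\begin{Assumption}\label{H:chain}
There is an integer $\tau\ge1$ such that $|\PP^\tau(x,B)-\PP^\tau(x',B)|\le1/4$ for all states $x,x'$ and measurable sets $B$.
\end{Assumption}
Let $\mu$ be the stationary distribution. The averaged iterate, averaged update and mean field are
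\[
\theta_c^{(t)}=\frac1n\sum_{i}\theta_i^{(t)},\qquad \bH=\frac1n\sum_iH_i,\qquad \bh(\theta)=\int\bH(\theta;x)\,\mu(dx).
\]
\begin{Assumption}\label{H:lip}
For all $i$ and $x$, the map $H_i(\cdot\,;x)$ is $L_h$-Lipschitz.
\end{Assumption}
\begin{Assumption}\label{H:bd}
For all $i,\theta,x$, we have $\|\bH(\theta;x)-\bh(\theta)\|\le\sigma$ and $\|H_i(\theta;x)-\bH(\theta;x)\|\le\zeta$.
\end{Assumption}
Thus $\sigma$ measures the noise and $\zeta$ measures the heterogeneity. We ask which fields $h:\RR^d\to\RR^d$ the scheme can handle, among those that satisfy a standard stability condition.
\begin{Assumption}\label{H:field}
The field $h$ is $L$-Lipschitz, and $\ip{h(\theta)}{\theta}\ge a_0\|\theta\|^2-a_1$ for some $a_0,a_1>0$ and all $\theta$.
\end{Assumption}
By Brouwer's theorem such a field has a zero. In our main theorem, the second part of H\ref{H:field} serves only to provide this zero and to bound potentials from below.

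\paragraph{Dimension-free error.} Write $h^{\oplus m}(\theta_1,\dots,\theta_m)=(h(\theta_1),\dots,h(\theta_m))$. An \emph{instance of $h$} is a scheme \eqref{eq:dsa}, with its initial condition, that satisfies H\ref{H:graph}--H\ref{H:bd} with $L_h=130L$ and has $\bh=h^{\oplus m}$ for some $m$. The constant $130$ is not optimized, and any larger one would do. Define
\begin{equation}\label{eq:R}
{\cal R}_{A,\PP}(\gamma)=\sup\ \frac{1}{\sigma^2+\zeta^2}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\|\bh(\theta_c^{(t)})\|^2,
\end{equation}
where the supremum is over the instances with the given $A,\PP,\gamma$ and with $\sigma+\zeta>0$.

This is the quantity that the usual theorems control. Indeed, $c_0$, $d_0$ and all Lipschitz constants are unchanged by direct sums and by the dilations $h\mapsto sh(\cdot/s)$, and a dilation normalizes $\sigma^2+\zeta^2$ to one. Any bound on the limiting error in terms of these constants, such as that of \cite{wai} with a constant step size, is therefore a bound on \eqref{eq:R}.

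\paragraph{Relative circulation.} Taking the supremum over closed Lipschitz curves with a positive denominator, we set
\begin{equation}\label{eq:alpha}
\alpha(h)=\sup\frac{\oint\ip{h(\theta)}{d\theta}}{\oint\|h(\theta)\|\,\|d\theta\|}\in[0,1],\qquad \kappa(h)=\frac1{\sqrt{1-\alpha(h)^2}}\in[1,\infty].
\end{equation}
For $a\in[0,1)$ put $\kappa_a=(1-a^2)^{-1/2}$. We call $V_0$ an \emph{$a$-potential} of $h$ if
\begin{equation}\label{eq:pot}
V_0(\theta')-V_0(\theta)\le\int\big\{\ip{h}{d\theta}+a\|h\|\,\|d\theta\|\big\}
\end{equation}
along every Lipschitz path from any $\theta$ to any $\theta'$. Two examples illustrate these notions.

\subsection{Decentralized SGD and TD(0) Learning}
A gradient field has no circulation, so $\kappa=1$. For TD(0) with features $\phi$ and discount $\lambda<1$, the mean field is $h(\theta)=M\theta-b$, where $M=\EE[\phi(x)(\phi(x)-\lambda\phi(x'))^\top]$ and $(x,x')$ is a stationary transition. For a complex vector $v$, the number $v^*Mv$ lies within distance $\lambda\EE|\phi^\top v|^2$ of $\EE|\phi^\top v|^2$. Its argument is thus at most $\arcsin\lambda$ in absolute value. For every real $\omega$,
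\[
\|Mv\|\,\|({\rm i}\omega+M)v\|\ge\big|\,\|Mv\|^2+{\rm i}\omega\,\overline{v^*Mv}\,\big|\ge\sqrt{1-\lambda^2}\,\|Mv\|^2 .
\]
Parseval's identity and Lemma~\ref{lem:dual} below give $\alpha(h)\le\lambda$, whatever the features. In comparison, the usual potential $\frac12\|\theta-\theta^\star\|^2$ requires $d_0\ge\|M^{-1}\|^2$.

\subsection{A Slowly Damped Rotation}\label{sec:ex}
Let $J$ be the rotation of the plane by a right angle, let $r(\theta)=\min\{\|\theta\|,1\}$, and take
\begin{equation}\label{eq:ex}
h(\theta)=r(\theta)J\theta+r(\theta)^2\theta .
\end{equation}
This field satisfies H\ref{H:field}, and the origin is globally asymptotically stable for $\dot\theta=-h(\theta)$. For $V(\theta)=\|\theta\|^2$ we have $\ip{\nabla V}{h}=2r^2\|\theta\|^2\ge\|h\|^2$. By the usual descent argument, centralized SA on $h^{\oplus m}$ with i.i.d.\ samples has limiting error at most $2\gamma\sigma^2$ for all $m$ and $\gamma\le1/2$. However, the circle of radius $r<1$ has relative circulation $(1+r^2)^{-1/2}$, so $\alpha(h)=1$.

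\section{Necessary and Sufficient Conditions for DSA}
Let $\PP_1$ be the chain with one state, which models the absence of noise. Let $\PP_4$ be the chain $X^t=(s_{t-1},s_t)$, where the $s_t$ are independent uniform signs. It satisfies H\ref{H:chain} with $\tau=2$. The main result is the following.

\begin{Theorem}\label{thm:main}
Let $h$ satisfy H\ref{H:field}, and let $A_0$ be any matrix that satisfies H\ref{H:graph} with $n\ge2$. The following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Without noise, on the network $A_0$, we have $\liminf_{\gamma\to0}{\cal R}_{A_0,\PP_1}(\gamma)=0$.
\item For a single agent, we have $\liminf_{\gamma\to0}{\cal R}_{1,\PP_4}(\gamma)=0$.
\item The relative circulation satisfies $\alpha(h)<1$.
\item The field $h$ satisfies \eqref{eq:bias} for some $c_0,d_0>0$ and some lower bounded $V$ with Lipschitz gradient.
\item For all $A,\PP$ satisfying H\ref{H:graph}, H\ref{H:chain}, we have ${\cal R}_{A,\PP}(\gamma)={\cal O}(\gamma)$ and ${\cal R}_{A,\PP_1}(\gamma)={\cal O}(\gamma^2)$ as $\gamma\to0$.
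\end{enumerate}
In (d), one always has $d_0/c_0^2\ge\kappa(h)^2$. One can choose $c_0=1/(16\kappa(h)^2)$ and $d_0=4$, with a $30L$-Lipschitz gradient $\nabla V$.
\end{Theorem}

The next two theorems quantify the two sides of this dichotomy.

\begin{Theorem}\label{thm:upper}
Assume H\ref{H:graph}--H\ref{H:bd}. Let $V_0$ be an $a$-potential of $\bh$ with $\Delta=V_0(\theta^{(0)})-\inf V_0<\infty$. There are absolute constants $c,C>0$ such that, if $\gamma L_h\le c\min\{\rho,1/(\kappa_a\tau)\}$ and $T\ge\tau$, then
\begin{equation}\label{eq:upper}
\frac1T\sum_{t<T}\EE\|\bh(\theta_c^{(t)})\|^2\le C\kappa_a^2\Big\{\frac{\Delta}{\gamma T}+\gamma L_h\tau\sigma^2+\frac{\gamma^2L_h^2\zeta^2}{\rho^2}\Big\}.
\end{equation}
Moreover, $\frac1n\sum_i\|\theta_i^{(t)}-\theta_c^{(t)}\|^2\le4\gamma^2\zeta^2/\rho^2$ for all $t$.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Let $h$ satisfy H\ref{H:field} and let $1\le k\le\min\{\kappa(h),1/(\gamma L)\}$.
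\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $A$ satisfy H\ref{H:graph} with $n\ge2$, and let $\gamma L\le\rho/(1000\sqrt n\log(12n))$. There is a noiseless instance of $h$ with $\zeta>0$ such that, for an open set of initial points,
\[
\|\bh(\theta_c^{(t)})\|\ge\frac{k\gamma L}{64\beta}\,\zeta\qquad\forall~t\ge0 .
\]
The number $\beta\in[\rho/3,1]$ depends only on $A$. It equals $\rho/2$ when $n=2$ and $A$ has eigenvalues $1$ and $1-\rho$.
\item Let $n=1$, $\PP=\PP_4$ and $\gamma L\le1/13$. There is an instance of $h$ with $\zeta=0$ and $\sigma>0$ such that $\|\bh(\theta^{(t)})\|\ge k\gamma L\sigma/48$ for all $t\ge0$, on every sample path.
\end{enumerate}
\end{Theorem}

With a tuned step size, the leading term of \eqref{eq:upper} is $\kappa_a^2\sigma\sqrt{\tau L_h\Delta/T}$. It does not involve the network, and the potential need not be smooth. For the two-agent matrix in (i), the two theorems give, for every field with $\alpha(h)<1$ and all small $\gamma$,
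\[
{\cal R}_{A,\PP_1}(\gamma)\asymp\frac{1}{1-\alpha(h)^2}\cdot\frac{\gamma^2L^2}{\rho^2}
\]
with absolute constants. If $\alpha(h)=1$, the choice $k=1/(\gamma L)$ gives ${\cal R}_{A,\PP_1}(\gamma)\ge64^{-2}$ on every network with $n\ge2$, including the complete graph. No intermediate behavior is possible. In particular, the field \eqref{eq:ex} loses its centralized guarantee once a second agent is added or consecutive samples are dependent. Gradient tracking does not avoid (ii), since it reduces to \eqref{eq:dsa} for one agent.

These bounds also show that no class of fields with the usual invariances goes beyond \eqref{eq:bias}.
\begin{Corollary}
Let ${\cal C}$ be a class of fields that satisfy H\ref{H:field} with a common $L$, closed under $h\mapsto h^{\oplus m}$ and under dilations. Fix $A$ and one step size $\gamma$ as in Theorem~\ref{thm:lower}(i). Suppose that all noiseless instances with $\bh\in{\cal C}$ and $\zeta=1$ have limiting error less than $64^{-2}$. Then all members of ${\cal C}$ satisfy \eqref{eq:bias} with the same $c_0$, $d_0$ and smoothness constant.
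\end{Corollary}
\begin{proof}
If some $h\in{\cal C}$ had $\kappa(h)\ge1/(\gamma L)$, a dilation of the instance in Theorem~\ref{thm:lower}(i) would contradict the hypothesis. Now apply the last statement of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The first lemma converts information on closed curves into a potential. It is a case of the duality between gains and storage functions \cite{willems,schaft}.

\begin{Lemma}\label{lem:dual}
For a Lipschitz field $h$ and $a\in[0,1)$, the following are equivalent: (i) $\alpha(h)\le a$; (ii) $h$ has an $a$-potential; (iii) every periodic Lipschitz path satisfies $\int\|h(\theta)\|^2dt\le\kappa_a^2\int\|\dot\theta+h(\theta)\|^2dt$ over one period. Along any Lipschitz path, an $a$-potential satisfies
\begin{equation}\label{eq:diss}
2\{V_0(\theta(s))-V_0(\theta(0))\}\le\int_0^s\big\{\|\dot\theta+h(\theta)\|^2-\kappa_a^{-2}\|h(\theta)\|^2\big\}dt .
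\end{equation}
Under H\ref{H:field}, every $a$-potential is lower bounded.
\end{Lemma}

This potential need not be differentiable. The second lemma smooths it without any loss that depends on the dimension.

\begin{Lemma}\label{lem:smooth}
Let $h$ be $L$-Lipschitz with a lower bounded $a$-potential. There is a lower bounded $V$ with $30L$-Lipschitz gradient such that
\begin{equation}\label{eq:hj}
2\ip{\nabla V}{h}\ge\|\nabla V\|^2+\|h\|^2/(8\kappa_a^2).
\end{equation}
\end{Lemma}

Suppose that (c) holds, and take $a=\alpha(h)$. The two lemmas give \eqref{eq:hj}, which implies \eqref{eq:bias} with $c_0=1/(16\kappa(h)^2)$ and $d_0=4$. This proves (d). Conversely, \eqref{eq:bias} yields
\[
\|h-(c_0/d_0)\nabla V\|^2\le(1-c_0^2/d_0)\|h\|^2 .
\]
A gradient has no circulation, so $\alpha(h)^2\le1-c_0^2/d_0$. Hence (d) implies (c) and $d_0/c_0^2\ge\kappa(h)^2$.

If $V_0$ is an $a$-potential of $h$, then $\sum_jV_0(\theta_j)$ is an $a$-potential of $h^{\oplus m}$ by the Cauchy--Schwarz inequality. Letting $T\to\infty$ in Theorem~\ref{thm:upper}, we see that (c) implies (e). Clearly (e) implies (a) and (b). Finally, if (c) fails, Theorem~\ref{thm:lower} with $k=1/(\gamma L)$ shows that (a) and (b) both fail. It remains to prove Theorem~\ref{thm:lower}, which we do next, and Theorem~\ref{thm:upper}, which is done in Appendix~\ref{app:upper}.

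\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
After a translation, we may assume $h(0)=0$. The idea is to place copies of the iterate along a curve of large circulation, so that each step moves every copy to the position of the next one. The total force needed for this motion is small and has constant norm. We express it as a Lipschitz function of the state, and then let the consensus error or the Markov noise supply it.

For an integer $m$, write $\hh=h^{\oplus m}$. Let $S$ be the cyclic shift $(Sx)_j=x_{j+1}$ on $(\RR^d)^m$ and let $D=(S-I)/\gamma$. The matrix $D$ is normal. Let $\Pi$ be its spectral projector for the eigenvalues of modulus at most $2L$, and let $\Pi'=I-\Pi$. These are real orthogonal projectors that commute with $S$. We have $\|D\Pi\|\le2L$, and $D$ has an inverse of norm at most $1/(2L)$ on the range of $\Pi'$.

For $p$ in the range of $\Pi$, the map $b\mapsto-D^{-1}\Pi'\hh(p+b)$ is a $\frac12$-contraction of the range of $\Pi'$. Its fixed point $\Phi(p)$ is $1$-Lipschitz in $p$. Since $\hh$ commutes with $S$,
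\begin{equation}\label{eq:Phi}
D\Phi(p)=-\Pi'\hh(p+\Phi(p)),\qquad\Phi(Sp)=S\Phi(p).
\end{equation}
This is a Lyapunov--Schmidt reduction of the kind used for periodic orbits in \cite{amann}.

\begin{Lemma}\label{lem:loop}
Let $\varepsilon=\min\{1,16/k\}$. There are $m$ and $x^\star\in(\RR^d)^m$ such that
\[
\hh(x^\star)\ne0,\qquad\Pi'x^\star=\Phi(\Pi x^\star),\qquad\|Dx^\star+\hh(x^\star)\|\le\varepsilon\|\hh(x^\star)\| .
\]
\end{Lemma}

\paragraph{The feedback.} We use $m+1$ copies and write $\theta=(z,x)$, so that the mean field is to be $\bh(\theta)=(h(z),\hh(x))$. Fix a unit vector $v\in\RR^d$ and put $\delta=\varepsilon\|\hh(x^\star)\|/L$. By \eqref{eq:Phi}, the map $g=D\Phi+L\Phi$ is $3L$-Lipschitz. Hence
\[
G(z,x)=\big(0,\ D\Pi x-L\Pi'x+g(\Pi x)\big)
\]
is $5L$-Lipschitz. Lemma~\ref{lem:loop} and \eqref{eq:Phi} give $G(z,S^tx^\star)=(0,DS^tx^\star)$. The step $\theta\mapsto\theta+\gamma G(\theta)$ therefore sends $(z,S^tx^\star)$ to $(z,S^{t+1}x^\star)$.

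The map $F=\bh+G$ is $6L$-Lipschitz and $\|F(0,S^tx^\star)\|\le L\delta$. Let $\widehat F(\theta)$ be the projection of $F(\theta)$ onto the centered ball of radius $13L\delta$. Then $\widehat F$ is $6L$-Lipschitz, and
\begin{equation}\label{eq:noclip}
\widehat F(\theta)=F(\theta)\quad\text{whenever }\|\theta-(0,S^tx^\star)\|\le2\delta\text{ for some }t .
\end{equation}

\paragraph{Proof of (ii).} Let $\psi(z)$ be the projection of $2\ip zv/\delta$ onto $[-1,1]$, and define
\[
H(\theta;(s,s'))=\bh(\theta)-s\,\psi(z)\widehat F(\theta)-\frac\delta\gamma(s'-s)(v,0).
\]
The stationary mean of $H$ is $\bh$, and its Lipschitz constant is at most $L+6L+26L$. The noise is at most $13L\delta+2\delta/\gamma\le\sigma:=3\delta/\gamma$.

Start from $(\delta s_0v,x^\star)$. If $\theta^{(t)}=(\delta s_tv,S^tx^\star)$, then $s_t\psi(z)=1$, and \eqref{eq:noclip} gives
\[
\theta^{(t+1)}=\theta^{(t)}+\gamma G(\theta^{(t)})+\delta(s_{t+1}-s_t)(v,0)=(\delta s_{t+1}v,S^{t+1}x^\star).
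\]
Thus $\|\bh(\theta^{(t)})\|\ge\|\hh(x^\star)\|=L\delta/\varepsilon\ge k\gamma L\sigma/48$ for all $t$.

\paragraph{Proof of (i).} Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Put $q_i=n_2/n$ for $i\le n_1$ and $q_i=-n_1/n$ otherwise. Then $\sum_iq_i=0$, $\frac13\le|q_i|\le\frac23$ and $\max q-\min q=1$. Define $\beta=\|(I-A)q\|_\infty$. We have $\beta\le1$ because $A$ is stochastic, and $\beta\ge\rho/3$ because $\|(I-A)q\|\ge\rho\|q\|$. For the two-agent matrix in the statement, $\beta=\rho/2$.

Let $\chi$ equal $n/n_2$ on $[\frac16,\infty)$, equal $-n/n_1$ on $(-\infty,-\frac16]$, and be affine in between. The functions $\psi_i(z)=q_i\chi(\ip zv/\delta)$ sum to zero, are bounded by $2$ and are $(9/\delta)$-Lipschitz. Moreover, $\psi_i(z)=1$ when $\|z-\delta q_iv\|\le\delta/6$. Define
\[
H_i(\theta)=\bh(\theta)-\psi_i(z)\widehat F(\theta)-\frac\delta\gamma\big((I-A)q\big)_i\,(v,0).
\]
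These updates average to $\bh$, and their Lipschitz constants are at most $L+12L+117L=130L$. Their heterogeneity is at most $26L\delta+\beta\delta/\gamma\le\zeta:=2\beta\delta/\gamma$.

Start all agents from $(0,x^\star)+w$, where $\sqrt n\|w\|<\delta/200$. Define the deviations
\[
Z_i^t=z_i^{(t)}-\delta(q-A^tq)_i\,v,\qquad U_i^t=\Pi(x_i^{(t)}-S^tx^\star),\qquad W_i^t=\Pi'(x_i^{(t)}-S^tx^\star),
\]
and the residual $r_i^t=(\psi_i\widehat F-F)(\theta_i^{(t)})$. Stack these vectors over the agents, and let $r^t_Z,r^t_U,r^t_W$ be the corresponding orthogonal components of $r^t$. Then \eqref{eq:dsa} becomes
\begin{align*}
Z^{t+1}&=(A\otimes I)Z^t+\gamma r_Z^t,\\
U^{t+1}&=(A\otimes I+\gamma I\otimes D)U^t+\gamma r_U^t,\\
W^{t+1}&=(A\otimes I-\gamma LI)W^t+\gamma\big(g(\Pi S^tx^\star+U_i^t)-g(\Pi S^tx^\star)\big)_{i=1}^n+\gamma r_W^t .
\end{align*}
The three matrices preserve the consensual subspace and its orthogonal complement. On the range of $I\otimes\Pi$, the second matrix is an isometry on consensual vectors and has norm at most $1-\rho+2\gamma L\le1$ on their complement. Likewise, the third has norm at most $\max\{1-\gamma L,1-\rho+\gamma L\}=1-\gamma L$. With $B_t=\sqrt n\|w\|+\gamma\sum_{s<t}\|r^s\|$, it follows that
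\begin{equation}\label{eq:dev}
\|Z^t\|\le B_t,\qquad\|U^t\|\le B_t,\qquad\|W^t\|\le4B_t .
\end{equation}

We show by induction that $B_t\le\delta/12$. At any time when this holds, \eqref{eq:dev} places each agent within $\delta+6B_t\le2\delta$ of $(0,S^tx^\star)$. By \eqref{eq:noclip}, $r_i^t=(\psi_i-1)\widehat F$ and $\|r_i^t\|\le39L\delta$. If also $t\ge t_0:=\lceil\rho^{-1}\log(12n)\rceil$, then $\|A^tq\|\le1/12$. In that case $\|z_i^{(t)}-\delta q_iv\|\le\delta/6$, so $r_i^t=0$. Applying these facts at times $0,\dots,t$ and using the step size condition, we get
\[
B_{t+1}\le\frac\delta{200}+39\sqrt n\,t_0\gamma L\delta\le(0.005+0.078)\,\delta\le\frac\delta{12}.
\]
This completes the induction. By \eqref{eq:dev}, the $x$-part of $\theta_c^{(t)}$ always lies within $\delta/2$ of $S^tx^\star$. Since $\varepsilon\le1$,
\[
\|\bh(\theta_c^{(t)})\|\ge\frac{L\delta}\varepsilon-\frac{L\delta}2\ge\frac{L\delta}{2\varepsilon}=\frac{\gamma L\zeta}{4\beta\varepsilon}\ge\frac{k\gamma L\zeta}{64\beta}.
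\]
Theorem~\ref{thm:lower} is proved.

\paragraph{Extension to Centralized SA with Martingale Noise}
The first inequality in \eqref{eq:bias} has a converse of its own. Consider $\theta^{(t+1)}=\theta^{(t)}-\gamma\{h(\theta^{(t)})+\xi_t\}$, where $\{\xi_t\}$ is a square integrable martingale difference sequence.

\begin{Theorem}\label{thm:mart}
Under H\ref{H:field}, the following are equivalent, and the infima of the admissible constants $C$ and $\Lambda$ coincide.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item There are $C>0$ and arbitrarily small $\gamma$ such that, for all initial points and all such noises,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\|h(\theta^{(t)})\|^2\le C\gamma\,\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\|\xi_t\|^2 .
\]
\item There are $\Lambda>0$, a function $V\ge0$ and a map $p$ such that, for all $\theta,\theta'$,
\[
V(\theta')\le V(\theta)+\ip{p(\theta)}{\theta'-\theta}+\Lambda\|\theta'-\theta\|^2,\qquad\ip{p(\theta)}{h(\theta)}\ge\|h(\theta)\|^2 .
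\]
\end{enumerate}
\end{Theorem}
The proof is in Appendix~\ref{app:mart}. Condition (b) passes to $h^{\oplus m}$ with the same $\Lambda$, so this guarantee is also dimension-free. It follows from Theorem~\ref{thm:main}(d), and it is strictly weaker by Section~\ref{sec:ex}.

\section{Conclusions}
The gradient bias condition describes exactly the dissipative mean fields for which small steps suppress heterogeneity and Markovian noise uniformly in the dimension. It is equivalent to $\alpha(h)<1$, and it is strictly stronger than what centralized SA with martingale noise requires.

The converse concerns the limiting error of the scheme \eqref{eq:dsa} with a constant step size. It does not exclude bounds that grow with the dimension, bounds restricted to horizons $T={\cal O}(\gamma^{-2})$, or different algorithms. For Markovian noise with $\alpha(h)<1$, our upper and lower bounds are of orders $\gamma$ and $\gamma^2$ and do not match. It also remains open whether $\PP_4$ in Theorem~\ref{thm:main} can be replaced by any chain that is not i.i.d.

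\appendix
\section{Proof of Lemma~\ref{lem:dual}}
Call the right side of \eqref{eq:pot} the cost of the path. Under (i), applied to the reversed curve, every closed curve has nonnegative cost. Let $V_0(\theta)$ be the infimum of the costs of Lipschitz paths from $0$ to $\theta$. It is finite, because each such path can be closed by the segment from $\theta$ to $0$. Concatenating paths gives \eqref{eq:pot}, which proves (ii).

Inequality \eqref{eq:diss} follows from \eqref{eq:pot} and
\[
2\ip h{\dot\theta}+2a\|h\|\|\dot\theta\|\le2\ip h{\dot\theta}+\|\dot\theta\|^2+a^2\|h\|^2=\|\dot\theta+h\|^2-\kappa_a^{-2}\|h\|^2 .
\]
Applied over one period, it shows that (ii) implies (iii).

Assume (iii), and traverse a closed curve with speed $a\|h\|+\eta$, where $\eta>0$. Then
\[
0\le\int\big\{2\ip h{\dot\theta}+\|\dot\theta\|^2+a^2\|h\|^2\big\}dt\le2\oint\ip h{d\theta}+\oint(2a\|h\|+\eta)\|d\theta\| .
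\]
Letting $\eta\to0$ and using both orientations gives (i).

Finally, \eqref{eq:pot} shows that $V_0$ is continuous and does not increase along $\dot\theta=-h(\theta)$. Under H\ref{H:field}, every solution of this equation enters one fixed closed ball. Hence $V_0$ is bounded below by its minimum on that ball.

\section{Proof of Lemma~\ref{lem:smooth}}
We use the Lasry--Lions regularization \cite{lasry}, which was applied to Hamilton--Jacobi subsolutions in \cite{bernard}. Applying \eqref{eq:pot} to a segment in both directions gives
\begin{equation}\label{eq:taylor}
|V_0(y')-V_0(y)-\ip{h(y)}{y'-y}|\le a\|h(y)\|\|y'-y\|+L\|y'-y\|^2 .
\end{equation}
Define
\[
V_1(x)=\min_y\{V_0(y)+5L\|x-y\|^2\},\qquad V_2(\theta)=\max_x\{V_1(x)-10L\|\theta-x\|^2\}.
\]
Then $V_2\ge V_1\ge\inf V_0$. Since $V_1-5L\|\cdot\|^2$ is concave, the second objective is $10L$-strongly concave. Its maximizer $x=x(\theta)$ is therefore unique and $2$-Lipschitz in $\theta$. It follows that $V_2$ is differentiable, with the $60L$-Lipschitz gradient $p=20L(x-\theta)$. By optimality of $x$ and Danskin's theorem, $p$ is a convex combination of vectors $q=10L(x-y)$, where $y$ attains the minimum in $V_1(x)$.

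For such a $y$, we have $V_0(y')\ge V_0(y)+\ip q{y'-y}-5L\|y'-y\|^2$ for all $y'$. Comparison with \eqref{eq:taylor} as $y'\to y$ shows that $\|q-h(y)\|\le a\|h(y)\|$, that is,
\[
2\ip q{h(y)}\ge\|q\|^2+\|h(y)\|^2/\kappa_a^2 .
\]
We have $\|h(x)-h(y)\|\le\|q\|/10$ and $\|h(y)\|^2\ge\frac12\|h(x)\|^2-\|h(x)-h(y)\|^2$. Hence
\[
2\ip q{h(x)}\ge0.79\|q\|^2+\|h(x)\|^2/(2\kappa_a^2).
\]
This is a convex constraint on $q$, so $p$ satisfies it too. Since $\|h(\theta)-h(x)\|\le\|p\|/20$, the same calculation gives
\[
2\ip p{h(\theta)}\ge\tfrac12\|p\|^2+\|h(\theta)\|^2/(4\kappa_a^2).
\]
The function $V=V_2/2$ thus satisfies \eqref{eq:hj}.

\section{Proof of Lemma~\ref{lem:loop}}
If $k\le16$, take $m=1$ and any $x^\star$ with $h(x^\star)\ne0$. Then $D=0$ and $\Pi'=0$, and the claim holds.

Let $k>16$. Since $1<k/2<\kappa(h)$, Lemma~\ref{lem:dual} provides a periodic Lipschitz path such that $u=\dot\theta+h(\theta)$ satisfies
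\[
\|u\|_{L^2}<(2/k)\|h(\theta)\|_{L^2}.
\]
This strict inequality survives a small rescaling of time, so we may take the period to be a rational multiple of $\gamma$. After repeating the path, we may take it to be $m\gamma$ for an integer $m$. Note that $\|\dot\theta\|_{L^2}\le\frac98\|h(\theta)\|_{L^2}$ and
\[
\frac{\theta(t+\gamma)-\theta(t)}\gamma+h(\theta(t))=\frac1\gamma\int_0^\gamma\big\{u(t+s)+h(\theta(t))-h(\theta(t+s))\big\}ds .
\]
By Minkowski's inequality and $\gamma L\le1/k$, the $L^2$ norm of the left side is at most
\[
\|u\|_{L^2}+\tfrac12\gamma L\|\dot\theta\|_{L^2}<(3/k)\|h(\theta)\|_{L^2}.
\]
Hence, for some offset $t\in[0,\gamma)$, the samples $y=(\theta(t+j\gamma))_{j=0}^{m-1}$ and the vector $e=Dy+\hh(y)$ satisfy $\|e\|<(3/k)\|\hh(y)\|$. In particular, $\hh(y)\ne0$.

Set $x^\star=\Pi y+\Phi(\Pi y)$. Compare $\Pi'y=D^{-1}\Pi'\{e-\hh(y)\}$ with $\Pi'x^\star=-D^{-1}\Pi'\hh(x^\star)$. This gives $\|x^\star-y\|\le\frac12\|x^\star-y\|+\|e\|/(2L)$, and therefore $\|\hh(x^\star)-\hh(y)\|\le\|e\|$. By \eqref{eq:Phi},
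\[
Dx^\star+\hh(x^\star)=\Pi\{e+\hh(x^\star)-\hh(y)\}.
\]
The norm of this vector is at most $(6/k)\|\hh(y)\|$, while $\|\hh(x^\star)\|\ge\frac{13}{16}\|\hh(y)\|>0$. The lemma follows.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $\nu=\gamma L_h$ and $\kappa=\kappa_a$, and take $c\le1/10$. The symbol $\lesssim$ hides absolute constants. For a random sequence $u$, put $[u]^2=\frac1T\sum_{t<T}\EE\|u_t\|^2$. All such quantities below are finite.

\paragraph{A deterministic bound.} Suppose that $y_{t+1}=y_t-\gamma\{\bh(y_t)+u_t\}$ and $y_0=\theta^{(0)}$. Traverse the segment from $y_t$ to $y_{t+1}$ at constant speed in time $\gamma$. On this segment, $\bh$ differs from $\bh(y_t)$ by at most $(\|\bh(y_t)\|+\|u_t\|)/(10\kappa)$. Therefore
\[
\|\dot y+\bh(y)\|^2\le2.42\|u_t\|^2+0.02\|\bh(y_t)\|^2/\kappa^2,\qquad\|\bh(y)\|^2\ge0.4\|\bh(y_t)\|^2-0.01\|u_t\|^2 .
\]
Inserting these bounds in \eqref{eq:diss} and summing over $t$ gives
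\begin{equation}\label{eq:gain}
[\bh(y)]^2\le\kappa^2\big\{6\Delta/(\gamma T)+7[u]^2\big\}.
\end{equation}

\paragraph{Consensus error.} Let $E_t^2=\frac1n\sum_i\|\theta_i^{(t)}-\theta_c^{(t)}\|^2$. The root mean square deviation of the local updates from their average is at most their deviation from $\bH(\theta_c^{(t)};X^{t+1})$, which is at most $\zeta+L_hE_t$. Thus $E_{t+1}\le(1-\rho+\nu)E_t+\gamma\zeta$, and $E_t\le2\gamma\zeta/\rho$ as claimed. Consequently,
\[
\theta_c^{(t+1)}=\theta_c^{(t)}-\gamma\{\bh(\theta_c^{(t)})+\xi_t+e_t\},\qquad\xi_t=\bH(\theta_c^{(t)};X^{t+1})-\bh(\theta_c^{(t)}),\qquad\|e_t\|\le\bar e:=2\nu\zeta/\rho .
\]

\paragraph{Markovian noise.} We use the Poisson decomposition \cite{bmp}. By H\ref{H:chain}--H\ref{H:bd}, the function
\[
Q(\theta,x)=\sum_{j\ge1}\{\PP^j\bH(\theta;\cdot)(x)-\bh(\theta)\}
\]
is bounded by $3\tau\sigma$ and is $3\tau L_h$-Lipschitz in $\theta$. Put $Q_t=Q(\theta_c^{(t)},X^t)$ and $b_t=Q_{t+1}-Q(\theta_c^{(t)},X^{t+1})$. Then
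\begin{equation}\label{eq:poisson}
\xi_t=M_t+(Q_t-Q_{t+1})+b_t,\qquad[b]\le3\nu\tau\big([\bh(\theta_c)]+\sigma+\bar e\big),
\end{equation}
where $M_t$ has zero mean given $X^0,\dots,X^t$. Since $M_t$ is orthogonal to $Q_t$,
\[
\EE\|M_t\|^2=\EE\|\xi_t-b_t+Q_{t+1}\|^2-\EE\|Q_t\|^2 .
\]
Expanding the square, telescoping and using $T\ge\tau$, we obtain $[M]^2\lesssim\tau\sigma^2+\tau[b]^2$.

Next we average the noise, as in \cite{bravo}. Let $w_0=0$ and $w_{t+1}=(1-\nu)w_t+\nu\xi_t$. This filter is linear, so we may treat the three terms of \eqref{eq:poisson} separately. The response to $M$ has mean square at most $\nu[M]^2$, by orthogonality. The response to $Q_t-Q_{t+1}$ has norm at most $9\nu\tau\sigma$, by summation by parts. The response to $b$ has mean square at most $[b]^2$, by Young's convolution inequality. As $\nu\tau\le1$,
\begin{equation}\label{eq:w}
[w]^2\lesssim\nu\tau\sigma^2+\bar e^2+\nu^2\tau^2[\bh(\theta_c)]^2 .
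\end{equation}

\paragraph{Conclusion.} The sequence $y_t=\theta_c^{(t)}+w_t/L_h$ satisfies $y_{t+1}=y_t-\gamma\{\bh(\theta_c^{(t)})+e_t+w_t\}$, and $\|\bh(y_t)-\bh(\theta_c^{(t)})\|\le\|w_t\|$. Hence \eqref{eq:gain} applies with $\|u_t\|\le2\|w_t\|+\bar e$. Together with \eqref{eq:w}, it yields
\[
[\bh(\theta_c)]^2\lesssim\kappa^2\Big\{\frac\Delta{\gamma T}+\nu\tau\sigma^2+\bar e^2\Big\}+(\kappa\nu\tau)^2[\bh(\theta_c)]^2 .
\]
For small $c$ the last term is absorbed by the left side, which proves \eqref{eq:upper}.

\section{Proof of Theorem~\ref{thm:mart}}\label{app:mart}
Under (b),
\[
\EE V(\theta^{(t+1)})\le\EE V(\theta^{(t)})-\gamma(1-\Lambda\gamma)\EE\|h(\theta^{(t)})\|^2+\Lambda\gamma^2\EE\|\xi_t\|^2 .
\]
Summation gives (a) for every $C>\Lambda$.

For the converse we use an extremal function, as in Burkholder's method \cite{foster}. Fix a small $\gamma$ for which (a) holds, and let $\Psi(\theta)=\theta-\gamma h(\theta)$. By H\ref{H:field}, $\|\Psi(\theta)\|^2\le(1-\gamma a_0)\|\theta\|^2+\gamma a_2$, with $a_2$ independent of $\gamma$. Every orbit of $\Psi$ therefore enters the ball of radius $R=\sqrt{2a_2/a_0}$, in a time that is bounded over bounded sets of initial points. Define
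\[
W(\theta)=\sup\ \EE\sum_{t<T}\big\{\gamma\|h(\theta^{(t)})\|^2-C\|\gamma\xi_t\|^2\big\},\qquad\theta^{(0)}=\theta,
\]
where the supremum is over $T\ge0$ and martingale differences with finitely many values. We claim that
\begin{equation}\label{eq:Wbd}
0\le W(\theta)\le2C(R+\|\theta\|)^2 .
\end{equation}
The lower bound follows from $T=0$. For the upper bound, run any admissible strategy and then return to $\theta$ as follows. Use no noise until $y=\Psi(\theta^{(t)})$ has norm at most $R$. Then choose $\gamma\xi_t=\pm(y-\theta)$ with a fair sign, and repeat this procedure until the sign is positive. The expected number of attempts is two, and each costs at most $C(R+\|\theta\|)^2$. Repeating the whole cycle independently gives a bounded process whose cycles have finite mean length. If the strategy earned more than the bound in \eqref{eq:Wbd}, the mean reward per cycle would be positive. The renewal reward theorem would then contradict (a).

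Now let $V_\gamma(y)=\sup\EE[W(Y)-C\|Y-y\|^2]$, over all $Y$ with finitely many values and mean $y$. Then $V_\gamma-C\|\cdot\|^2$ is the concave envelope of $W-C\|\cdot\|^2$. Concatenating one step with nearly optimal strategies gives
\begin{equation}\label{eq:bellman}
V_\gamma(\theta)\ge W(\theta)\ge\gamma\|h(\theta)\|^2+V_\gamma(\Psi(\theta)).
\end{equation}
For $\gamma L\le1/2$, the map $\Psi$ has a $2$-Lipschitz inverse. By \eqref{eq:Wbd} and \eqref{eq:bellman}, the functions $V_\gamma$ are nonnegative and locally bounded, uniformly in $\gamma$. By concavity, they converge locally uniformly along a sequence $\gamma\to0$ to some $V\ge0$ for which $V-C\|\cdot\|^2$ is concave. The first inequality of (b) thus holds with $\Lambda=C$ and some map $p$.

Let $\varphi_s$ be the flow of $\dot\theta=-h(\theta)$. Iterating \eqref{eq:bellman} from the point $\varphi_{-s}(\theta)$ and letting $\gamma\to0$, we get
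\[
V(\varphi_{-s}(\theta))-V(\theta)\ge\int_0^s\|h(\varphi_{-r}(\theta))\|^2dr .
\]
The left side is at most $s\ip{p(\theta)}{h(\theta)}+o(s)$. Dividing by $s$ and letting $s\downarrow0$ gives the second inequality of (b).

\end{document}
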